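# ℓ0 wavelet inpainting asymptotically attains the Landau rate for Gaussian textures with symmetric spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many wavelet coefficients of a textured image can be lost at random before recovery becomes impossible. Each coefficient in a compactly supported orthogonal wavelet basis of fixed depth, low-pass coefficients included, is kept independently with probability $p$. We prove that square-summable signals with spectrum in a measurable set of measure $a$ are almost surely determined by these data if and only if $p\ge a$. We then consider stationary Gaussian textures whose spectral density is bounded, even in each variable, and positive on a set of measure $a$. The model of Shen, Xu and Zeng, which minimizes the Moreau envelope of the $\ell_0$ norm in a DCT-induced framelet system, recovers such a texture whenever $p>a$, without knowing its spectrum. Recovery holds in measure, for global and near minimizers, when the threshold is small and the window and image are large. No method succeeds when $p<a$. The $\ell_1$ model fails whenever $p<2a-a^2$, and so does every fixed nonconstant even convex Lipschitz penalty on the same coefficients.

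## 1. Introduction

Wavelet inpainting is the task of recovering an $N\times N$ image $u$ from

$$f=PWu+\eta, \tag{1}$$

where $W$ is a wavelet transform, $P$ selects the coefficients that survived transmission, and $\eta$ is noise. Chan, Shen and Zhou [8] treated it by total variation minimization. Shen, Xu and Zeng [18] minimized instead the Moreau envelope of the $\ell_0$ norm in a tight framelet system built from the discrete cosine transform (DCT). Their experiments, with randomly lost coefficients, favored this model over both total variation and the $\ell_1$ norm, with the largest gains on a textured image. Their analysis concerns the convergence of an algorithm and does not relate the minimizers to the true image.

The available recovery guarantees do not cover textures. King, Kutyniok and Zhuang [13] analyze the inpainting of an edge across a gap. Cai, Choi and Yang [6] bound the error of $\ell_1$ framelet models under random loss of wavelet coefficients. They assume a weighted framelet $\ell_1$ norm of order $N$, whereas for a texture this norm is of order $N^2$. Guarantees from compressed sensing [7] require a number of samples exceeding the sparsity by a logarithmic factor, which is too many when a fixed fraction of the frequencies is active.

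In this paper we ask how much loss can be repaired, whether the $\ell_0$ model reaches this limit, and whether its convex relaxation does. We answer these questions for stationary Gaussian textures, a standard image model [11], with bounded spectral density even in each variable. Let $a$ be the fraction of frequencies that the texture occupies, its *Landau rate* [14], and let $p$ be the probability that a coefficient survives. For every compactly supported orthogonal wavelet and every fixed number of levels, we prove the following.

1. If $p>a$, the error of the $\ell_0$ model becomes arbitrarily small for a small threshold, a large window and a large image. This also holds for an unknown mosaic of such textures over a piecewise continuous background, and under small noise (Theorem 2).
2. If $p<a$, the error of every method stays bounded away from zero (Theorem 3).
3. If $p<2a-a^2$, the error of the $\ell_1$ model stays bounded away from zero for large windows and images (Theorem 4).

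Thus the $\ell_0$ model tolerates every loss rate below $1-a$, while the $\ell_1$ model tolerates at most $(1-a)^2$. For $a=0.4$, the first needs any fraction above 40% of the coefficients and the second needs at least 64%.

These results rest on a uniqueness theorem, valid in every dimension and for every measurable spectrum (Theorem 1). It says that randomly kept wavelet coefficients determine a square-summable signal as soon as their density reaches the Landau rate. This is so even if the spectrum lies in one subband and most coefficients of that subband are lost.

The error is measured by the mean of $\min\{|w(j)-u(j)|,1\}$ over the pixels. We obtain no rates, and we do not prove that the iteration of [18] finds a near minimizer.

Section 2 describes the models, and Section 3 proves the uniqueness theorem. Section 4 passes from the infinite lattice to DCT windows. We analyze the $\ell_0$ model in Section 5 and prove the lower bounds in Section 6. Section 7 discusses related results, and Section 8 concludes.

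## 2. The inpainting models

We first specify the measurements.

**Definition 1.** A real orthonormal basis $\{\psi_\lambda:\lambda\in\mathbb Z^d\}$ of $\ell^2(\mathbb Z^d)$ is *local* if there are positive integers $r,M$ such that $\psi_\lambda$ is supported in $\lambda+[-r,r]^d$ and $\psi_{\lambda+\gamma}=\psi_\lambda(\cdot-\gamma)$ for all $\gamma\in M\mathbb Z^d$.

A discrete orthogonal wavelet transform with finite filters and finitely many levels gives a local basis. So does the block DCT of JPEG. Throughout, a local basis and $p\in(0,1)$ are fixed, and the random set $\Lambda$ contains each $\lambda$ independently with probability $p$.

For images, $d=2$ and $N$ is a multiple of $M$. The rows of $W$ are the $N$-periodizations of $\psi_\lambda$, $\lambda\in\{0,\dots,N-1\}^2$, and $P$ selects those with $\lambda\in\Lambda$.

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and write $|\Omega|$ for the measure of $\Omega\subset\mathbb T^d$. We denote by $T_m$ the Fourier multiplier with symbol $m$. We put $\Pi_\Omega:=T_{1_\Omega}$ and let $V_\Omega$ be its range. A function on $\mathbb T^2$ is *symmetric* if it is even in each variable.

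**Definition 2.** A *texture* is a Gaussian field $g=T_{\sqrt s}\,\xi$ on $\mathbb Z^2$, where $\xi$ is standard white noise independent of $\Lambda$, and $s\ge0$ is bounded and symmetric. Its spectrum is $\Omega:=\{s>0\}$ and its Landau rate is $a:=|\Omega|$. A *textured image* has the form
$$u(j)=u_0(j/N)+g_i(j)\qquad\text{for } j/N\in\mathcal R_i .$$
Here $u_0$ is Riemann integrable on $[0,1]^2$, the finitely many Jordan measurable sets $\mathcal R_i$ partition $[0,1]^2$, and each $g_i$ is a texture, with Landau rate $a_i$.

Next we recall the framelet system of [18]. Let $L$ be odd, $n:=L^2$, and let $\Delta\subset\mathbb Z^2$ be the $L\times L$ square centered at the origin. The orthonormal DCT-II basis of $\mathbb R^\Delta$ is
$$c_k(j):=\prod_{\nu=1,2}\sqrt{\frac{2-1_{\{k_\nu=0\}}}{L}}\,\cos\frac{\pi k_\nu(j_\nu+L/2)}{L},\qquad k\in\{0,\dots,L-1\}^2 .$$
For an image $w$, extended symmetrically across its border, let $w_t:=w(t+\cdot)|_\Delta$ be the patch at pixel $t$. Up to signs, the framelet transform is $Dw=(L^{-1}\langle w_t,c_k\rangle)_{t,k}$.

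For a penalty $\rho:\mathbb R\to\mathbb R$, set
$$J_\rho(x):=\frac1n\sum_k\rho(\langle x,c_k\rangle),\qquad \mathcal J_\rho(w):=\frac1{N^2}\sum_tJ_\rho(w_t).$$
We consider the model

$$\min\{\mathcal J_\rho(w):\|PWw-f\|\le\sigma\}, \tag{2}$$

where $\|\cdot\|$ is the Euclidean norm. The choice $\rho(y)=|y|$ gives the $\ell_1$ model. For $\rho(y)=\min\{y^2/b^2,1\}$ we write $J_b$ and $\mathcal J_b$. Then
$$\mathcal J_b(w)=(NL)^{-2}\operatorname{env}_{\beta\|\cdot\|_0}(Dw),\qquad\beta=b^2/(2L^2),$$
so (2) is exactly model (7) of [18]. We call it the *$\ell_0$ model*.

For two images or two patches, $\operatorname{err}(x,y)$ denotes the mean of $\min\{|x(j)-y(j)|,1\}$. Up to a constant, it bounds the mean square error after both are clipped to a bounded range. Each pixel occurs $n$ times among the patches, so

$$\operatorname{err}(w,u)=N^{-2}\sum_t\operatorname{err}(w_t,u_t). \tag{3}$$

## 3. A uniqueness theorem for incomplete wavelet coefficients

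In this section $d$ is arbitrary and scalars are complex. Let $Q$ be the orthogonal projection onto the closed span of $\{\psi_\lambda:\lambda\in\Lambda\}$. Then $H:=\ker Q$ is the space of signals invisible to the data. We write $P_E$ for the orthogonal projection onto a closed subspace $E$.

An operator $A=A(\Lambda)$ on $\ell^2(\mathbb Z^d;\mathbb C^m)$ is *covariant* if it is measurable and uniformly bounded, and translating $\Lambda$ by $\gamma\in M\mathbb Z^d$ conjugates $A$ by that translation. Let $\operatorname{avg}_t$ denote the average over $t\in\{0,\dots,M-1\}^d$. Covariant operators form a von Neumann algebra with the faithful normal trace
$$\tau(A):=\operatorname{avg}_t\mathbb E\operatorname{tr}A(t,t).$$
If $P_E$ is covariant, put $\dim_\tau E:=\tau(P_E)$. This dimension is monotone, is additive over orthogonal sums, and vanishes only if $E=\{0\}$ almost surely. For covariant $A$ it satisfies

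$$\dim_\tau E=\dim_\tau(E\cap\ker A)+\dim_\tau\overline{AE}. \tag{4}$$

See [15] for these facts. The unitary map $\delta_\lambda\mapsto\psi_\lambda$ is covariant, so $\tau$ may also be computed in the basis $\{\psi_\lambda\}$. In particular $\tau(Q)=p$, while $\tau(\Pi_\Omega)=|\Omega|$.

Our aim is to compute $\operatorname{def}(\Omega):=\dim_\tau(V_\Omega\cap H)$.

**Lemma 1.** *For measurable $\Omega,\Omega'\subset\mathbb T^d$,*

*(i) $|\operatorname{def}(\Omega)-\operatorname{def}(\Omega')|\le|\Omega\setminus\Omega'|+|\Omega'\setminus\Omega|$;*

*(ii) $\operatorname{def}(\Omega)-\dim_\tau(V_\Omega^\perp\cap H^\perp)=|\Omega|-p$.*

*Proof.* For $\Omega\subset\Omega'$, Item (i) follows from (4) with $E=V_{\Omega'}\cap H$ and $A=\Pi_{\Omega'\setminus\Omega}$. In general, compare both sets with their intersection. For Item (ii), apply (4) with $E=V_\Omega$ and $A=Q$, and note that $\overline{QV_\Omega}=H^\perp\ominus(V_\Omega^\perp\cap H^\perp)$. ∎

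Multiplying a signal by a narrowband sequence barely enlarges its spectrum, but it does not preserve $H$. We overcome this by passing to arrays of patches. For a cube $\Delta\subset\mathbb Z^d$, let
$$H_t:=\{x\in\mathbb C^\Delta:\ x(\cdot-t)\in H\},$$
where $x$ is extended by zero. Let $V_\Omega^\Delta$ consist of the arrays $F=(F_t)_{t\in\mathbb Z^d}$, $F_t\in\mathbb C^\Delta$, for which $t\mapsto F_t(j)$ lies in $V_\Omega$ for each $j\in\Delta$. Define
$$\mathcal K_\Delta:=\{F\in V_\Omega^\Delta:\ F_t\in H_t\text{ for all }t\}.$$
Overlapping patches need not agree. Hence each $F_t$ can be multiplied by its own scalar without leaving $H_t$.

**Lemma 2.** *If $\operatorname{def}(\Omega)>0$, then $\dim_\tau\mathcal K_\Delta>0$ for every sufficiently large cube $\Delta$.*

*Proof.* By Lemma 1(i), $\theta\mapsto\operatorname{def}(\Omega+\theta)$ is continuous. Hence $m_0:=\int_{\mathbb T^d}\operatorname{def}(\Omega+\theta)\,d\theta>0$.

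Define $\mathcal K\subset\ell^2(\mathbb Z^d\times\mathbb Z^d)$ in the same way as $\mathcal K_\Delta$, with $\Delta$ replaced by $\mathbb Z^d$. The formula
$$G_\theta(i):=\sum_te^{2\pi\mathrm i\theta\cdot t}F_t(i-t)=e^{2\pi\mathrm i\theta\cdot i}\sum_je^{-2\pi\mathrm i\theta\cdot j}F_{i-j}(j)$$
defines a unitary map $F\mapsto G$ onto $L^2(\mathbb T^d;\ell^2(\mathbb Z^d))$. By the first expression, all $F_t(\cdot-t)$ lie in $H$ if and only if $G_\theta\in H$ for almost every $\theta$. By the second, all sequences $t\mapsto F_t(j)$ lie in $V_\Omega$ if and only if $G_\theta\in V_{\Omega+\theta}$ for almost every $\theta$.

The unit vector at $(t,j)$ is mapped to $e^{2\pi\mathrm i\theta\cdot t}\delta_{t+j}$. The corresponding diagonal entry of $P_{\mathcal K}$ is therefore
$$\int_{\mathbb T^d}P_{V_{\Omega+\theta}\cap H}(t+j,t+j)\,d\theta .$$
For every $j$, its expectation averaged over $t$ equals $m_0$.

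Let $\Delta':=\Delta+\{-2r,\dots,2r\}^d$, and let $R$ restrict arrays to $j\in\Delta'$. The covariant positive contraction $RP_{\mathcal K}R^*$ has trace $m_0|\Delta'|$. The closure $E$ of its range thus satisfies $\dim_\tau E\ge m_0|\Delta'|$. Every $F\in E$ belongs to $V_\Omega^{\Delta'}$, and $F_t(\cdot-t)$ is orthogonal to each $\psi_\lambda$, $\lambda\in\Lambda$, supported in $t+\Delta'$.

By (4), the elements of $E$ that vanish for $j\in\Delta'\setminus\Delta$ form a subspace of $\tau$-dimension at least $m_0|\Delta'|-|\Delta'\setminus\Delta|$. This is positive for large $\Delta$. These elements belong to $\mathcal K_\Delta$, because a basis vector whose support meets $t+\Delta$ is supported in $t+\Delta'$. ∎

**Lemma 3.** *If $\Omega$ is compact and $|\Omega|<p$, then $\mathcal K_\Delta=\{0\}$ almost surely for every cube $\Delta$.*

*Proof.* Let $\mathcal T$ be the space of $F\in V^\Delta_\Omega$ such that $F_t\in H_t$ for all but finitely many $t$. Put $C_t:=\{F_t:F\in\mathcal T\}\subset\mathbb C^\Delta$. The space $\mathcal T$ is a countable increasing union of measurable closed subspaces, so $C_t$ is measurable.

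A finite change of $\Lambda$ alters only finitely many $H_t$, and hence does not alter $\mathcal T$. By Kolmogorov's zero–one law, each $C_t$ is almost surely a deterministic subspace. By covariance it is $M$-periodic in $t$. Since $\mathcal K_\Delta\subset\mathcal T$, it suffices to prove that $\bar c:=\operatorname{avg}_t\dim C_t$ is zero.

Choose $\varepsilon>0$ such that $\Omega':=\Omega+[-\varepsilon,\varepsilon]^d$ has measure less than $p$, and let
$$\mathcal V:=\{F\in V_{\Omega'}^\Delta:\ F_t\in C_t\text{ for all }t\}.$$
Write $P_C:=\bigoplus_tP_{C_t}$. The positive contraction $P_C\Pi_{\Omega'}P_C$ is the identity on $\mathcal V$. The diagonal blocks of $\Pi_{\Omega'}$ equal $|\Omega'|I$, so

$$\dim_\tau\mathcal V\le\tau(P_C\Pi_{\Omega'}P_C)=|\Omega'|\,\bar c. \tag{5}$$

We claim that for every $t$ and $x\in C_t$ there is $F'\in\mathcal V$ with $F'_t=x$ and $F'_{t'}\in H_{t'}$ for all $t'\ne t$. Take $F\in\mathcal T$ with $F_t=x$, and let $E$ be the finite set of $t'\neq t$ with $F_{t'}\notin H_{t'}$. Choose $\theta\in\mathbb R^d$ with $|E|\,\|\theta\|_\infty\le\varepsilon$ and $\theta\cdot(t-t')\notin\mathbb Z$ for $t'\in E$. The sequence
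$$m(i):=\prod_{t'\in E}\frac{e^{2\pi\mathrm i\theta\cdot i}-e^{2\pi\mathrm i\theta\cdot t'}}{e^{2\pi\mathrm i\theta\cdot t}-e^{2\pi\mathrm i\theta\cdot t'}}$$
equals $1$ at $t$, vanishes on $E$, and has its frequencies in $[-\varepsilon,\varepsilon]^d$. Thus $F'_i:=m(i)F_i$ proves the claim.

Order $\mathbb Z^d$ lexicographically and define
$$\mathcal V_t:=\{F\in\mathcal V:F_{t'}\in H_{t'}\text{ for }t'\prec t\},\qquad Z_t:=\mathcal V_t\ominus\{F\in\mathcal V_t:F_t\in H_t\}.$$
The spaces $Z_t$ are mutually orthogonal. By the claim, $F\mapsto F_t$ maps $\mathcal V_t$ onto $C_t$. Hence
$$\dim Z_t=\dim C_t-\dim(C_t\cap H_t).$$

Since the basis is complete, we can choose $\dim C_t$ of the functionals $x\mapsto\langle x(\cdot-t),\psi_\lambda\rangle$ that are linearly independent on $C_t$. This choice is deterministic, and each chosen index is in $\Lambda$ with probability $p$. Therefore $\mathbb E\dim Z_t\ge p\dim C_t$. Covariance allows us to exchange $t$ and $t'$ in the next sum, which gives
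$$\dim_\tau\mathcal V\ge\operatorname{avg}_{t'}\sum_t\mathbb E\operatorname{tr}P_{Z_t}(t',t')=\operatorname{avg}_t\mathbb E\dim Z_t\ge p\,\bar c .$$
Together with (5) and $|\Omega'|<p$, this forces $\bar c=0$. ∎

We can now prove the main result of this section.

**Theorem 1.** *For every local basis of $\ell^2(\mathbb Z^d)$, every $p\in(0,1)$ and every measurable $\Omega\subset\mathbb T^d$,*
$$\dim_\tau(V_\Omega\cap H)=(|\Omega|-p)_+,\qquad\dim_\tau(V_\Omega^\perp\cap H^\perp)=(p-|\Omega|)_+ .$$
*In particular, the coefficients $\langle x,\psi_\lambda\rangle$, $\lambda\in\Lambda$, almost surely determine every $x\in V_\Omega$ if and only if $p\ge|\Omega|$.*

*Proof.* Lemmas 2 and 3 give $\operatorname{def}(\Omega)=0$ for compact $\Omega$ with $|\Omega|<p$. Inner regularity and Lemma 1(i) extend this to all measurable $\Omega$ with $|\Omega|\le p$. If $|\Omega|\ge p$, apply this result to the complements of $\Omega$ and $\Lambda$ to obtain $V_\Omega^\perp\cap H^\perp=\{0\}$. In both cases Lemma 1(ii) gives the other dimension. ∎

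## 4. The DCT-induced framelet with a large window

From now on $d=2$, operators are real, and $\Delta$ is the $L\times L$ window. We show in this section how covariant operators appear in the DCT basis as $L\to\infty$.

For a covariant operator $A$ on $\ell^2(\mathbb Z^2)$, let $\|A\|_\tau^2:=\tau(A^*A)$, and define its *symbol* by
$$\mathfrak s_A(\omega):=\sum_{h\in\mathbb Z^2}\big(\operatorname{avg}_i\mathbb EA(i+h,i)\big)\cos(2\pi\omega_1h_1)\cos(2\pi\omega_2h_2).$$
Then $\|\mathfrak s_A\|_{L^2}\le\|A\|_\tau$, and $\mathfrak s_A$ is the symmetric function characterized by

$$\int\mathfrak s_A\,m=\tau(AT_m)\quad\text{for all bounded symmetric }m. \tag{6}$$

It follows that $\mathfrak s_{A^*}=\mathfrak s_A$, that $\mathfrak s_{AT_m}=\mathfrak s_{T_mA}=m\,\mathfrak s_A$ for such $m$, and that $\mathfrak s_A\ge0$ if $A\ge0$.

Let $A_\Delta$ be the compression of $A$ to $\mathbb R^\Delta$. For uniformly bounded random matrices $X_L$, we write $X_L\approx A$ if $n^{-1}\mathbb E\|X_L-A_\Delta\|_F^2\to0$, where $\|\cdot\|_F$ is the Frobenius norm.

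For $\omega\in(-\frac12,\frac12)^2$, let $k(\omega):=(\lfloor2L|\omega_1|\rfloor,\lfloor2L|\omega_2|\rfloor)$. For a set $S$ of DCT indices, put $[S]:=\{\omega:k(\omega)\in S\}$, which has measure $|S|/n$. Let $\Gamma_S$ be the projection onto $\operatorname{span}\{c_k:k\in S\}$.

**Lemma 4.** *If $X_L\approx A$ and $X'_L\approx A'$, then the following statements hold.*

*(i) $X_LX_L'\approx AA'$. If $X_L$ and $A$ are self-adjoint, then $\chi(X_L)\approx\chi(A)$ for every continuous $\chi$.*

*(ii) $\mathbb E\int|\langle X_Lc_{k(\omega)},c_{k(\omega)}\rangle-\mathfrak s_A(\omega)|^2\,d\omega\to0$. Consequently, in probability,*
$$\max_S\Big|\frac1n\operatorname{tr}(X_L\Gamma_S)-\int_{[S]}\mathfrak s_A\Big|\to0\qquad\text{and}\qquad\frac1n\operatorname{tr}X_L\to\tau(A).$$

*Proof.* We have
$$\|(AA')_\Delta-A_\Delta A'_\Delta\|_F^2\le\|A\|^2\sum_{i\in\Delta,\,j\notin\Delta}A'(j,i)^2 .$$
The right side has expectation $o(n)$ because $\|A'\|_\tau<\infty$. This proves the product rule, and polynomial approximation completes Item (i).

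For Item (ii) we may take $X_L=A_\Delta$. When $L\ge M$, the mean square of $\langle A_\Delta c_{k(\omega)},c_{k(\omega)}\rangle$ is at most $n^{-1}\mathbb E\|A_\Delta\|_F^2\le4\|A\|^2_\tau$. It therefore suffices to treat a class of operators that is dense for $\|\cdot\|_\tau$. By truncation and martingale convergence, we may assume for some $R$ that $A(i+h,i)$ vanishes when $\|h\|_\infty>R$ and depends only on $\Lambda\cap(i+[-R,R]^2)$.

Now $\langle A_\Delta c_k,c_k\rangle$ is a sum over $i\in\Delta$ of terms of size $O(1/n)$ with a bounded range of dependence. Its variance is thus $O(1/n)$. To find its mean, note that for $k_1k_2\ne0$,
$$c_k(i)c_k(i+h)=\frac1n\prod_{\nu=1,2}\Big(\cos\frac{\pi k_\nu h_\nu}L+\cos\frac{\pi k_\nu(2i_\nu+h_\nu+L)}L\Big).$$
Take $k=k(\omega)$ with $2M\omega_1,2M\omega_2\notin\mathbb Z$. Since $\mathbb EA(i+h,i)$ is $M$-periodic in $i$, summing geometric series shows that the terms containing a second cosine contribute $o(1)$. The remaining term tends to $\mathfrak s_A(\omega)$. Bounded convergence finishes the proof. ∎

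Let $\Delta^\circ:=\{\lambda:\lambda+\{-r,\dots,r\}^2\subset\Delta\}$. Let $Q_L$ be the projection in $\mathbb R^\Delta$ onto $\operatorname{span}\{\psi_\lambda:\lambda\in\Lambda\cap\Delta^\circ\}$. It differs from $Q_\Delta$ in $O(L)$ columns, so $Q_L\approx Q$.

For a texture $g$, the patch $g_\Delta:=g|_\Delta$ has covariance $\Sigma_L:=(T_s)_\Delta$.

**Lemma 5.** *If $g$ is a texture with spectrum $\Omega$, then there are deterministic index sets $S_L$ such that $1_{[S_L]}\to1_\Omega$ in $L^2$, $\Gamma_{S_L}\approx\Pi_\Omega$, and $n^{-1}\mathbb E\|(I-\Gamma_{S_L})g_\Delta\|^2\to0$.*

*Proof.* Let $S_L:=\{k:\langle(\Pi_\Omega)_\Delta c_k,c_k\rangle>\frac12\}$. The first assertion follows from Lemma 4(ii). Expanding the square and using Lemma 4, we get
$$n^{-1}\|\Gamma_{S_L}-(\Pi_\Omega)_\Delta\|_F^2\to a-2a+a=0 .$$
Finally, $n^{-1}\operatorname{tr}((I-\Gamma_{S_L})\Sigma_L)\to\tau((I-\Pi_\Omega)T_s)=0$. ∎

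We also need the classical count of the cells of a hyperplane arrangement [17, Section 6.1], combined with the bound $\sum_{i\le m}\binom qi\le(eq/m)^m$.

**Lemma 6.** *Let $1\le m\le q$. A set of $q$ elements has at most $(eq/m)^m$ subsets of size at most $m$. If $l_1,\dots,l_q$ are affine functions on a real vector space of dimension at most $m$, then there are at most $(eq/m)^m$ sets of the form $\{i:l_i(z)>0\}$.*

## 5. Recovery analysis of the ℓ0 model

We first work on a single window and fix a texture $g$ with $a<p$. The phrase "with high probability" means with probability tending to $1$ as $L\to\infty$, all other parameters being fixed. Put $\chi_\gamma(y):=(1-y/\gamma)_+$.

The first lemma shows that a patch fitting the data cannot be appreciably sparser than $g_\Delta$. Moreover, it can be nearly as sparse only by using nearly the same frequencies.

**Lemma 7.** *For every $\theta>0$ there is $\kappa>0$ with the following property. For every $\delta\in(0,1)$ and every sufficiently small $b>0$, with high probability, each $x\in\mathbb R^\Delta$ with $\|Q_L(x-g_\Delta)\|\le b\sqrt n$ satisfies*
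$$\frac{|S|}n\ge a-5\delta+\kappa\,1_{\{|S\setminus S_L|>\theta n\}},\qquad\text{where } S:=\{k:|\langle x,c_k\rangle|>b\}.$$

*Proof.* The positive operator $B:=T_s+I-Q$ has kernel $Y:=V_\Omega^\perp\cap H^\perp$. By Theorem 1, $\dim_\tau Y=p-a$.

We claim that $\mathfrak s_{P_Y}>0$ almost everywhere outside $\Omega$. Let $\Omega_0:=\{\mathfrak s_{P_Y}=0\}\setminus\Omega$. By (6), $\tau(P_Y\Pi_{\Omega_0})=0$, so $Y\subset V_{\Omega\cup\Omega_0}^\perp\cap H^\perp$. Theorem 1 gives $p-a\le(p-a-|\Omega_0|)_+$, whence $|\Omega_0|=0$. Consequently there is $\kappa>0$ such that

$$\int_E\mathfrak s_{P_Y}\ge\kappa\quad\text{whenever }|E\setminus\Omega|\ge\theta/2. \tag{7}$$

Since $\chi_\gamma(B)$ decreases to $P_Y$ as $\gamma\downarrow0$, we can fix $\gamma$ with $\tau(\chi_\gamma(B))<p-a+\delta$. Let $B_L:=\Sigma_L+I-Q_L$ and $X:=\chi_\gamma(B_L)$. By Lemma 4, with high probability and for all $S$,

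$$\operatorname{tr}X\le(p-a+\delta)n,\qquad\operatorname{rank}Q_L\ge(p-\delta)n,\qquad\frac1n\operatorname{tr}(X\Gamma_S)\ge\int_{[S]}\mathfrak s_{P_Y}-\delta. \tag{8}$$

Condition on $\Lambda$. For each of the $2^n$ index sets $S$, put $Y_S:=\operatorname{ran}Q_L\cap\ker\Gamma_S$. Call $S$ *deficient* if the compression of $\Sigma_L$ to $Y_S$ has more than $\delta n$ eigenvalues above $\gamma\delta$. In that case $P_{Y_S}g_\Delta$ has more than $\delta n$ independent Gaussian coordinates of variance above $\gamma\delta$. Hence
$$\mathbb P\big(\|P_{Y_S}g_\Delta\|\le2b\sqrt n\big)\le e^n\,\mathbb E\,e^{-\|P_{Y_S}g_\Delta\|^2/(4b^2)}\le e^n\Big(1+\frac{\gamma\delta}{2b^2}\Big)^{-\delta n/2}.$$
For small $b$ this is at most $4^{-n}$. So, with high probability, $\|P_{Y_S}g_\Delta\|>2b\sqrt n$ for all deficient $S$.

Now let $x$ and $S$ be as in the statement. Then
$$\|P_{Y_S}g_\Delta\|\le\|Q_L(g_\Delta-x)\|+\|(I-\Gamma_S)x\|\le2b\sqrt n,$$
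so $S$ is not deficient. Thus $Y_S$ has a subspace $Y'$ of dimension at least $(p-2\delta)n-|S|$ on which
$$\langle B_Ly,y\rangle=\langle\Sigma_Ly,y\rangle\le\gamma\delta\|y\|^2 .$$
We have $X\ge0$, $X\ge I-B_L/\gamma$ and $Y'\perp\operatorname{ran}\Gamma_S$. Therefore
$$\operatorname{tr}(X\Gamma_S)\le\operatorname{tr}X-(1-\delta)\dim Y'\le|S|-(a-4\delta)n .$$
With (8) this yields
$$|S|/n\ge a-5\delta+\int_{[S]}\mathfrak s_{P_Y}.$$
If $|S\setminus S_L|>\theta n$ and $L$ is large, then $|[S]\setminus\Omega|\ge\theta/2$ by Lemma 5, and (7) applies. ∎

The second lemma is a stability estimate. It allows a few additional frequencies, which may depend on the data and carry arbitrarily large coefficients.

**Lemma 8.** *For every $\varepsilon\in(0,1)$ there are $\theta,b_0>0$ such that, with high probability, $\operatorname{err}(v,0)\le\varepsilon$ for every $v\in\mathbb R^\Delta$ that satisfies*
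$$\|Q_Lv\|\le b_0\sqrt n\qquad\text{and}\qquad\|(I-\Gamma_{S_L\cup S'})v\|\le2b_0\sqrt n$$
*for some set $S'$ disjoint from $S_L$ with $|S'|\le\theta n$.*

*Proof.* Write $\Lambda=\Lambda^0\cup\Lambda^1$ with independent Bernoulli sets of densities $p_0\in(a,p)$ and $p_1>0$. Let $Q^0$ and $Q^0_L$ be the projections associated with $\Lambda^0$. Set $m:=(2r+1)^2$ and $\varepsilon':=\varepsilon/(4m)$. Choose $\theta\in(0,1)$ with $3\theta\log(e/\theta)<p_1\varepsilon'/8$.

By Theorem 1, $B:=Q^0+I-\Pi_\Omega$ is almost surely injective. Fix $\gamma$ with $\tau(\chi_{2\gamma}(B))<\theta/2$. Let $Z$ be the span of the eigenvectors of $B_L:=Q_L^0+I-\Gamma_{S_L}$ with eigenvalues below $\gamma$. By Lemmas 4 and 5, with high probability,
$$\dim Z\le2\operatorname{tr}\chi_{2\gamma}(B_L)\le\theta n .$$

Let $B_L^+$ invert $B_L$ on $Z^\perp$ and vanish on $Z$. The spaces $Z_{S'}:=Z+B_L^+\operatorname{ran}\Gamma_{S'}$ have dimension at most $2\theta n$ and do not depend on $\Lambda^1$. If $v$ is as in the statement, then $\|B_Lv-\Gamma_{S'}v\|\le3b_0\sqrt n$. Since $v=P_Zv+B_L^+B_Lv$, there is $z\in Z_{S'}$ with

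$$\|v-z\|\le3b_0\sqrt n/\gamma,\qquad\|Q_Lz\|\le(1+3/\gamma)\,b_0\sqrt n . \tag{9}$$

Put $E(z):=\{\lambda\in\Delta^\circ:|\langle z,\psi_\lambda\rangle|>\varepsilon'\}$. By Lemma 6, at most $(e/\theta)^{3\theta n}$ sets $E(z)$ occur as $S'$ and $z\in Z_{S'}$ vary. By Chernoff's inequality, a fixed set of at least $\varepsilon'n$ indices contains fewer than $p_1\varepsilon'n/2$ points of $\Lambda^1$ with probability at most $e^{-p_1\varepsilon'n/8}$. A union bound, conditional on $\Lambda^0$, shows that with high probability, for all these $z$,
$$|E(z)|\ge\varepsilon'n\quad\Longrightarrow\quad\|Q_Lz\|^2\ge p_1\varepsilon'^3n/2 .$$
For small $b_0$, (9) therefore forces $|E(z)|<\varepsilon'n$.

Apart from $O(L)$ pixels near the border of $\Delta$, we have $z(j)=\sum_{\lambda\in\Delta^\circ}\langle z,\psi_\lambda\rangle\psi_\lambda(j)$, with at most $m$ nonzero terms. Thus $|z(j)|\le m\varepsilon'$ outside a set of at most $m\varepsilon'n+O(L)$ pixels. By (9),
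$$\operatorname{err}(v,0)\le\varepsilon/2+O(1/L)+3b_0/\gamma,$$
which is at most $\varepsilon$ for small $b_0$ and large $L$. ∎

**Proposition 1.** *For every $\varepsilon\in(0,1)$ there is $\kappa>0$ with the following property. For every $\delta\in(0,1)$ and every sufficiently small $b>0$, with high probability, each $v\in\mathbb R^\Delta$ with $\|Q_Lv\|\le b\sqrt n$ satisfies*
$$J_b(g_\Delta+v)\ge J_b(g_\Delta)-\delta+\kappa\,1_{\{\operatorname{err}(v,0)>\varepsilon\}} .$$

*Proof.* Take $\theta$ from Lemma 8 and $\kappa$ from Lemma 7. By Lemma 5, with high probability $\|(I-\Gamma_{S_L})g_\Delta\|\le b\sqrt n$ and
$$J_b(g_\Delta)\le\frac{|S_L|}n+\frac{\|(I-\Gamma_{S_L})g_\Delta\|^2}{b^2n}\le a+\frac\delta2 .$$
Let $x:=g_\Delta+v$, and define $S$ as in Lemma 7. Then $J_b(x)\ge|S|/n$ and $\|(I-\Gamma_{S_L\cup S})v\|\le2b\sqrt n$. If $\operatorname{err}(v,0)>\varepsilon$, Lemma 8 gives $|S\setminus S_L|>\theta n$. Lemma 7, with $\delta/10$ in place of $\delta$, completes the proof. ∎

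We now add up these inequalities over all windows.

**Theorem 2.** *Fix a local basis and a textured image $u$ with $p>\max_ia_i$. For every $\varepsilon\in(0,1)$ there are $\delta,b_0>0$ such that the following holds for all $b\in(0,b_0]$, odd $L\ge L_0(b)$ and $N\ge N_0(b,L)$. With probability at least $1-\varepsilon$, every image $w$ with*

$$\|PW(w-u)\|\le\delta bN\qquad\text{and}\qquad\mathcal J_b(w)\le\mathcal J_b(u)+\delta \tag{10}$$

*satisfies $\operatorname{err}(w,u)\le\varepsilon$. In particular, if $\|\eta\|\le\sigma\le\delta bN/2$, this bound holds for every feasible point of the $\ell_0$ model whose objective value is within $\delta$ of the minimum.*

*Proof.* Up to translation, the windows see only $M^2$ different local bases. We can thus apply Proposition 1, with $\varepsilon/2$, to all windows and all $g_i$ with common constants. Let $\delta:=\varepsilon/(6+20/\kappa)$ and let $b$ be small. Take $L$ so large that $2/n\le\delta$ and that the event of Proposition 1 fails with probability at most $\varepsilon\delta$.

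Put $v:=w-u$. Call a pixel $t$ *good* if the following conditions hold.

(a) The window $t+\Delta$ lies in the image, $(t+\Delta)/N$ lies in one region $\mathcal R_i$, and $u_0$ oscillates by at most $\delta b$ there.

(b) The event of Proposition 1 holds for $g_i$ on this window.

(c) $\sum_{\lambda\in\Lambda\cap(t+\Delta^\circ)}\langle v,\psi_\lambda\rangle^2\le b^2n$.

By Jordan measurability and Riemann integrability, (a) fails for at most $\delta N^2$ pixels when $N$ is large. By Markov's inequality, with probability at least $1-\varepsilon$, (b) fails for at most $\delta N^2$ of the remaining pixels. This event does not depend on $w$. Each $\lambda$ occurs in at most $n$ of the sums in (c), so these sums total at most $n\|PWv\|^2\le\delta^2b^2nN^2$. Altogether, at most $3\delta N^2$ pixels are not good.

Adding a constant to a patch changes one DCT coefficient, and hence changes $J_b$ by at most $1/n$. Also, $|J_b(x)-J_b(x')|\le2\|x-x'\|/(b\sqrt n)$. For good $t$, removing the background $u_0$ from both $w_t$ and $u_t$ thus changes $J_b(w_t)-J_b(u_t)$ by at most $4\delta+2/n$. Proposition 1 gives
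$$J_b(w_t)-J_b(u_t)\ge-6\delta+\kappa\,1_{\{\operatorname{err}(v_t,0)>\varepsilon/2\}} .$$
For the other pixels the left side is at least $-1$.

Let $\mu N^2$ be the number of good $t$ with $\operatorname{err}(v_t,0)>\varepsilon/2$. Averaging over $t$ and using (10), we get $\delta\ge-9\delta+\kappa\mu$. By (3),
$$\operatorname{err}(w,u)\le\frac\varepsilon2+3\delta+\frac{10\delta}\kappa=\varepsilon .$$

For the last assertion, note that $u$ is feasible and that every feasible $w$ satisfies $\|PW(w-u)\|\le2\sigma$. ∎

The model uses neither the spectra nor the regions. They only determine how small $b$ and $\delta$, and how large $L$ and $N$, have to be.

## 6. Lower bounds

In this section the image $u$ is the restriction of a single texture $g$ with Landau rate $a>0$.

### 6.1. Arbitrary methods

The first bound is the usual dimension count behind Landau's condition.

**Theorem 3.** *If $p<a$, then there is $c>0$ such that, for large $N$, every estimator $\hat w$ that is a measurable function of $(\Lambda,PWu)$ satisfies $\mathbb E\operatorname{err}(\hat w,u)\ge c$.*

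*Proof.* Choose $\gamma,\delta>0$ with $|\{s>\gamma\}|>p+3\delta$. By Szegő's theorem, which is also contained in Lemma 4, the covariance of $u$ has at least $(p+2\delta)N^2$ eigenvalues above $\gamma$ for large $N$.

With probability tending to one, $PW$ has at most $(p+\delta)N^2$ rows. Conditioning on $PWu$ then changes the covariance by a matrix of at most that rank. By interlacing, the conditional covariance has trace at least $\gamma\delta N^2$. Its diagonal entries are at most $\|s\|_\infty$. Hence a fraction at least $\gamma\delta/(2\|s\|_\infty)$ of the pixels have conditional variance at least $\gamma\delta/2$.

These pixels are conditionally Gaussian. At each of them, the conditional expectation of $\min\{|\hat w(j)-u(j)|,1\}$ is therefore bounded below by a positive constant. ∎

### 6.2. Convex penalties

Let $\rho$ be nonconstant, even, convex and Lipschitz. We normalize it to be $1$-Lipschitz with $\rho(0)=0$, which does not change the solutions of (2). Write $\Pi:=\Pi_\Omega$. We first construct a perturbation that is invisible to the data.

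**Lemma 9.** *If $p<2a-a^2$, then there is a covariant operator $G=(I-Q)G\Pi$ such that*
$$\Pi G\ge0,\qquad\|(I-\Pi)G\|_\tau^2\le\tau(G),\qquad\tau(G)>1-a .$$

*Proof.* For $\mu>0$, put $A:=\Pi Q\Pi$, $R:=\Pi(A+\mu I)^{-1}$ and $G:=(I-Q)R$. The operators $\Pi$, $A$ and $R$ commute. Thus $\Pi G=(\Pi-A)R\ge0$ and
$$G^*(I-\Pi)G=R^2A(\Pi-A)\le R(\Pi-A)=\Pi G .$$
Since $\tau(\Pi G)=\tau(G)$, the first two assertions follow.

Let $x_\lambda$ be the value of $\langle R\psi_\lambda,\psi_\lambda\rangle$ when $\Lambda$ is replaced by $\Lambda\setminus\{\lambda\}$. It is independent of the event $\lambda\in\Lambda$. On that event, the Sherman–Morrison formula gives $\langle R\psi_\lambda,\psi_\lambda\rangle=x_\lambda/(1+x_\lambda)$. With $\bar x:=\operatorname{avg}_\lambda\mathbb Ex_\lambda$, Jensen's inequality yields
$$\tau(G)=(1-p)\bar x,\qquad\tau(QR)\le\frac{p\bar x}{1+\bar x}.$$

By Theorem 1, as $\mu\downarrow0$,
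$$\tau(QR)=\tau\big(A(A+\mu I)^{-1}\big)\to a-\operatorname{def}(\Omega)=\min\{a,p\}.$$
If $p\le a$, it follows that $\tau(G)\to\infty$. If $p>a$, it follows that $\liminf\tau(G)\ge(1-p)a/(p-a)$. This exceeds $1-a$ exactly when $p<2a-a^2$. ∎

Next we show that the penalty cannot be lowered much by changes on a few pixels, however large the changes are.

**Lemma 10.** *For every $c>0$ there is $\delta\in(0,1)$ such that, for large $L$,*
$$\mathbb E\sup\{J_\rho(g_\Delta)-J_\rho(x):\ \operatorname{err}(x,g_\Delta)\le\delta^2\}\le c .$$

*Proof.* For such $x$, we have $|x-g_\Delta|\le\delta$ outside a set of at most $\delta n$ pixels. Hence $J_\rho(x)\ge J_\rho(g_\Delta+z)-\delta$ for some $z$ supported on that set.

Let $\hat g_k$ and $\hat z_k$ be the DCT coefficients of $g_\Delta$ and $z$. Fix a positive integer $K$. Obtain $y_k$ by clipping $\hat z_k$ to $[-K,K]$ and rounding up to a multiple of $1/K$. Since $\rho$ is $1$-Lipschitz and nondecreasing in the absolute value,
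$$\rho(\hat g_k+\hat z_k)\ge\rho(\hat g_k+y_k)-1/K-(|\hat g_k|-K)_+ .$$
Moreover, $\mathbb E(|\hat g_k|-K)_+\le\|s\|_\infty/K$.

The vector $y$ is determined by which of $2K^2n$ affine functions of $z$ are positive. By Lemma 6, the number of possible $y$ is at most
$$(e/\delta)^{\delta n}(2eK^2/\delta)^{\delta n}=:e^{\zeta n},$$
where $\zeta\to0$ as $\delta\to0$.

For fixed $y$, the variable $n^{-1}\sum_k[\rho(\hat g_k)-\rho(\hat g_k+y_k)]$ has nonpositive mean, by convexity and symmetry. It is a $2(\|s\|_\infty/n)^{1/2}$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration and the maximal inequality [4], its maximum over $y$ has expectation at most $(8\zeta\|s\|_\infty)^{1/2}$.

The expectation in the statement is thus at most $\delta+(1+\|s\|_\infty)/K+(8\zeta\|s\|_\infty)^{1/2}$. Choose $K$ large and then $\delta$ small. ∎

**Theorem 4.** *Fix a local basis, a texture with Landau rate $a$, and $p<2a-a^2$. Let $\rho$ be nonconstant, even, convex and Lipschitz. There is $c>0$ such that the following holds for all large odd $L$ and $N\ge N_0(L)$. If $\|\eta\|\le\sigma$, then every measurably chosen solution $\hat w$ of model (2) satisfies $\mathbb E\operatorname{err}(\hat w,u)\ge c$. This includes the noiseless case $\eta=0$, $\sigma=0$.*

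*Proof.* Let $\bar\rho(y):=\mathbb E\rho(yZ)$, where $Z$ is standard normal. This function is convex and Lipschitz. For $y>0$ it is differentiable, with $\bar\rho'(y)>0$ and $\bar\rho'(y)\ge\bar\rho'(0+)\ge0$.

Take $G$ from Lemma 9 and put $B_\varepsilon:=T_{\sqrt s}-\varepsilon G$. Given $\Lambda$, the field $B_\varepsilon\xi=g-\varepsilon G\xi$ is Gaussian with covariance $B_\varepsilon B_\varepsilon^*$. By Lemma 4(ii), the expected value of $J_\rho$ on any window of this field converges, as $L\to\infty$, to
$$\Phi(\varepsilon):=\int_{\mathbb T^2}\bar\rho\Big(\sqrt{s-2\varepsilon\sqrt s\,\mathfrak s_G+\varepsilon^2\mathfrak s_{GG^*}}\Big).$$
The radicand is nonnegative for all real $\varepsilon$. Hence its square root differs from $\sqrt s$ by at most $|\varepsilon|\sqrt{\mathfrak s_{GG^*}}$. Dominated convergence gives
$$\Phi'(0+)=-\int_\Omega\bar\rho'(\sqrt s)\,\mathfrak s_G+\bar\rho'(0+)\int_{\Omega^c}\sqrt{\mathfrak s_{GG^*}} .$$

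Here $\mathfrak s_G=\mathfrak s_{\Pi G}\ge0$ and $\int_\Omega\mathfrak s_G=\tau(G)$. Set $\vartheta:=((1-a)/\tau(G))^{1/2}<1$. By the Cauchy–Schwarz inequality, (6) and Lemma 9,
$$\int_{\Omega^c}\sqrt{\mathfrak s_{GG^*}}\le\sqrt{1-a}\;\|(I-\Pi)G\|_\tau\le\vartheta\int_\Omega\mathfrak s_G .$$
Therefore
$$\Phi'(0+)\le-(1-\vartheta)\int_\Omega\bar\rho'(\sqrt s)\,\mathfrak s_G<0 .$$
Fix $\varepsilon,c_1>0$ with $\Phi(\varepsilon)<\Phi(0)-3c_1$.

Let $v:=\sum_\lambda\langle G\xi,\psi_\lambda\rangle\psi_\lambda$, where the sum runs over the $\lambda$ with $\lambda+[-r,r]^2$ inside the image. Since $QG=0$, we have $PWv=0$, so $u-\varepsilon v$ is feasible. The image $v$ equals $G\xi$ at distance more than $2r$ from the border. Only $O(LN)$ windows come closer to the border, and each has a bounded expected penalty. For large $L$ and then large $N$, we obtain

$$\mathbb E\mathcal J_\rho(\hat w)\le\mathbb E\mathcal J_\rho(u-\varepsilon v)\le\mathbb E\mathcal J_\rho(u)-3c_1. \tag{11}$$

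Take $\delta$ from Lemma 10 with $c=c_1$. On an interior window with $\operatorname{err}(\hat w_t,u_t)\le\delta^2$, bound $J_\rho(u_t)-J_\rho(\hat w_t)$ by the supremum in that lemma. On the other interior windows, bound it by $J_\rho(u_t)$, whose second moment is at most $\|s\|_\infty$. The Cauchy–Schwarz and Markov inequalities, together with (3) and (11), give
$$3c_1\le c_1+\delta^{-1}\big(\|s\|_\infty\,\mathbb E\operatorname{err}(\hat w,u)\big)^{1/2}+O(L/N).$$
The theorem follows with $c=c_1^2\delta^2/\|s\|_\infty$. ∎

## 7. Connection to existing results

Theorem 1 belongs to the theory of uniqueness sets for Paley–Wiener spaces. Landau [14] proved that stable sampling requires density at least $|\Omega|$. Sets that work for large classes of spectra at this density were constructed in [16, 2]. Completeness of random exponentials was studied by Ghosh [12] and by Bufetov [5], who uses a zero–one law. Bass and Gröchenig [1] showed that the usual random sampling sets are almost surely not stable. This is one reason why Lemma 8 controls the error only in measure.

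These results concern point samples. Applying a point-sample theorem to each subband separately would lead to the condition $|\Omega+M^{-1}\mathbb Z^d|\le p$, which fails as soon as $\Omega$ contains a cube of side $1/M$. Nor does Theorem 1 follow from orthogonality and periodicity alone. For the Shannon wavelet with $M=2$, a lost low-pass basis vector lies in $V_\Omega\cap H$ for a set $\Omega$ of measure $2^{-d}$, so uniqueness fails for every $p<1$. Locality enters through the lifting in Lemma 2, which is the main new step.

That spectrum-blind or nonconvex decoding can reach the information limit for typical signals is known for designed multicoset sampling, from Feng and Bresler [10], and for generic linear measurements, from Wu and Verdú [19]. In Theorem 2 both the measurements and the decoder are prescribed. The measurements are randomly kept wavelet coefficients, and the decoder is the model of [18].

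Several tools in the proofs are standard. Cutting off a subspace of positive von Neumann dimension at the cost of a boundary layer is an amenability argument, as in [9]. The exchange of $t$ and $t'$ in Lemma 3 is the mass-transport principle [3]. The splitting of $\Lambda$ in Lemma 8 is the sprinkling method of percolation theory. The leave-one-out identity in Lemma 9 comes from random matrix theory.

## 8. Conclusion

We have shown that randomly kept coefficients in any local basis determine square-summable band-limited signals exactly from the Landau rate onward. For Gaussian textures with bounded symmetric spectral density, the $\ell_0$ model with large DCT windows recovers the image in measure at every rate above this limit. The $\ell_1$ model and its fixed convex Lipschitz variants need a rate of at least $2a-a^2$. Quantitative bounds on the threshold and the window size, spectra without reflection symmetry, and convergence of the fixed-point proximity algorithm to a point satisfying (10) are not settled here.
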